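# When Is the Cooptimization Value Function Continuous? Safe Controls and Folded Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Dhande and Bansal cooptimize safety and performance by replacing a state constraint with a set of safe controls. Their Hamilton-Jacobi-Bellman (HJB) theorem assumes that this set is lower hemicontinuous. We ask whether that assumption makes the value function continuous. We treat smooth control-affine systems with a ball of controls and a smooth constraint of relative degree one. In this class lower hemicontinuity always holds on short horizons, yet continuity can fail. The obstruction is a *folded node*, a point of the constraint boundary specified by two equations and two strict inequalities on the data. At a node the best achievable final clearance jumps, and the corresponding HJB equation has no continuous solution on the safe set. Nodes first occur in dimension three and persist under perturbation. Conversely, suppose the horizon is short or, more generally, that the safety value is semiconcave and nondegenerate near its zero level. If there are no nodes and no equality cases, the value function is continuous for every cost and is the unique continuous solution. In the plane, equality cases are allowed.

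**Index Terms.** Optimal control, state constraints, reachability analysis, viscosity solutions.

## I. Introduction

A controller obtained by dynamic programming is only as reliable as its value function. Under a safety constraint this function can jump, and the usual uniqueness theory for the HJB equation then no longer applies.

Existing work deals with this in two ways. The first assumes controllability at the constraint boundary. Soner's inward pointing condition gives continuity and uniqueness [2], as well as estimates for neighboring feasible trajectories [3]. Second-order conditions based on Lie brackets give continuity in the interior [4] and, for driftless systems under further assumptions, up to the boundary [5]; see also [6]. These conditions imply that every state satisfying the constraint is safe. They therefore exclude a boat that a current can carry onto the shore. The second way gives up continuity and describes the epigraph of the value function with an extra state [7].

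Wang, Dhande and Bansal [1] propose a third way. They compute the safe set first, restrict the controls to those that preserve it, and assume that the resulting set-valued map is lower hemicontinuous. This map is the regulation map of viability theory [8]. The proof of [1, Thm. 2] asserts that the value function is continuous and omits the argument. If that were so, a property of the safe controls could replace controllability.

We examine this possibility for smooth control-affine systems with a ball of controls and a smooth constraint of relative degree one. Barriers of safe sets are known to end tangentially on the constraint boundary [9]. We find that continuity depends on a third-order quantity at such tangencies. The relevant singularity, the folded node, is familiar from Davydov's work on dynamical inequalities [10] and from canard theory [11]. To our knowledge, it has not been linked to the continuity of state-constrained value functions.

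For this class of systems, our contribution is three-fold.

1. On short horizons the safe set has a property we call regularity. It implies lower hemicontinuity, and continuity of the value wherever the safety margin is positive.
2. On any horizon, a node forces a jump for an explicit cost and rules out continuous solutions on the safe set. The continuity asserted in [1] thus fails for an open set of smooth systems.
3. For regular safe sets, nodes are the only obstruction apart from two equality cases. For regular safe sets in the plane there is no obstruction.

## II. Problem Formulation

Consider $\dot x=f(x,u)=f_1(x)+f_2(x)u$, where $x\in\mathbb R^n$ and $u$ lies in the closed unit ball $\mathcal U\subset\mathbb R^m$. The constraint is $l(x)\ge0$, with boundary $\Sigma=\{l=0\}$. Throughout, $f_1,f_2,l$ are smooth and bounded together with all their derivatives, and
$$\rho:=|f_2^\top\nabla l|\ge\rho_0>0\quad\text{on }\Sigma .$$
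A *cost* is a pair of bounded Lipschitz functions $r(x,u)$ and $\phi(x)$, with $r$ convex in $u$.

A trajectory is *feasible* if $l\ge0$ along it. A measurable control is *safe* from $(x,t)$ if its trajectory $\xi$ is feasible on $[t,T]$, and *strictly safe* if $l(\xi)>0$ there.

**Problem 1.** Decide from $f$ and $l$ whether, for every cost, the function
$$V(x,t)=\inf_{u\text{ safe}}J(x,t,u),\qquad J=\int_t^Tr(\xi,u)\,ds+\phi(\xi(T)),\tag{1}$$
is continuous on the set where it is finite.

## III. Background: Safe Controls and the HJB Equation

For $t\le T$, the safety value function is
$$V_s(x,t)=\sup_u\min_{s\in[t,T]}l(\xi(s)).\tag{2}$$
Within $0\le t\le T$, let $\mathcal S=\{V_s\ge0\}$ be the safe set and let $\mathcal S^+=\{V_s>0\}$.

Controls are weakly compact in $L^2$, weak convergence gives uniform convergence of trajectories, and $J$ is weakly lower semicontinuous. Hence (1) and (2) are attained, and $V$ is lower semicontinuous on $\mathcal S$. The function $V_s$ is Lipschitz and satisfies $V_s\le l$. Along a maximizer of (2), it never falls below its initial value.

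For $(x,t)\in\mathcal S$ with $t<T$, the maximal set of safe controls is $\mathcal U_s^*=\mathcal U$ on $\mathcal S^+$, and otherwise
$$\mathcal U_s^*(x,t)=\Big\{u\in\mathcal U:\ \limsup_{\varepsilon\downarrow0}\varepsilon^{-1}V_s\big(x+\varepsilon f(x,u),t+\varepsilon\big)\ge0\Big\}.$$
The equation of [1] is
$$\partial_tZ+\min_{u\in\mathcal U_s^*(x,t)}\{\nabla Z\cdot f(x,u)+r(x,u)\}=0,\qquad Z(\cdot,T)=\phi.\tag{3}$$
By a *solution* we mean a continuous viscosity solution on $\mathcal S$. That is, $Z$ takes the final values, and for $\psi\in C^1$ and $t<T$ the left side of (3), evaluated on $\psi$, is $\ge0$ at local maxima and $\le0$ at local minima of $Z-\psi$ relative to $\mathcal S$.

We use the following monotonicity criteria for Lipschitz differential inclusions with compact convex values [12, Ch. 4, §6]. Within an open set, a lower semicontinuous function is nonincreasing along some trajectory from each point if each proximal subgradient pairs nonpositively with some velocity. It is nonincreasing along all trajectories if this holds for all velocities.

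Adjoin time and a cost variable $y$, with $r\le\dot y\le\sup r$, as states. Apply the first criterion to $Z+y$, extended by $+\infty$ off $\mathcal S$, and the second to $-Z-y$ on $\mathcal S^+$. Every solution then satisfies
$$Z\ge V\ \text{on }\mathcal S,\qquad Z(x,t)\le J(x,t,u)\ \text{for all strictly safe }u.\tag{4}$$

**Note 1.** We read [1, Def. 1] to first order, as [1, Def. 2] does. Read literally, it admits every control on $\mathcal S$, and lower hemicontinuity is trivial. Both (4) and Theorem 2 hold under either reading.

## IV. Method

We first establish lower hemicontinuity and interior continuity. We then classify the points of $\Sigma$, show that a node causes a jump, and prove the converse.

### A. Regular Safe Sets

**Definition 1.** A function $g(x,t)$ is *regular* at $(x_0,t_0)$ if there are constants $\Lambda,c>0$ and a unit vector $\omega\in\mathbb R^m$ such that, near this point:

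- $g-\Lambda|(x,t)|^2$ is concave;
- every supergradient $(q,q_0)$ of $g$ satisfies $q\cdot f_2(x_0)\omega\ge c$.

The set $\mathcal S$ is *regular* if $V_s$ is regular at each of its zeros with $0\le t<T$.

For example, $l$ is regular on $\Sigma$, and $\mathcal S$ is regular if $V_s\in C^{1,1}$ and $f_2^\top\nabla V_s\ne0$ at its zeros. The next lemma uses the curvature of $\mathcal U$ to absorb nonlinear errors, in the spirit of Polyak's convexity principle [13].

**Lemma 1.** *Let $g$ be regular at $(x_0,t_0)$. There are $h,c,C>0$ with the following property. Let $\xi,\eta$ be trajectories with controls $u,v$, starting at time $t$ from $x,y$, where $|x-x_0|,|y-x_0|,|t-t_0|\le h$. For $\theta\in[0,1]$, the control*
$$u_\theta=(1-\theta)u+\theta v+\tfrac12\theta(1-\theta)|u-v|^2\omega\tag{5}$$
*takes values in $\mathcal U$. For $s\in[t,t+h]$, its trajectory $\xi_\theta$ from $(1-\theta)x+\theta y$ satisfies*
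$$g(\xi_\theta,s)\ge(1-\theta)g(\xi,s)+\theta g(\eta,s)+\theta(1-\theta)\big(cI-C|x-y|^2\big),\tag{6}$$
*where $I=\int_t^s|u-v|^2$. Also, replacing $u$ by $u+(1-|u|)\omega$ does not decrease $g(\xi(s),s)$.*

*Proof.* The inequality $|(1-\theta)u+\theta v|^2\le1-\theta(1-\theta)|u-v|^2$ gives $|u_\theta|\le1$. Put $d=\xi-\eta$, $\bar\xi=(1-\theta)\xi+\theta\eta$ and $\bar u=(1-\theta)u+\theta v$. Since $f$ is affine in the control, Taylor's formula gives
$$|f(\bar\xi,\bar u)-(1-\theta)f(\xi,u)-\theta f(\eta,v)|\le C\theta(1-\theta)\big(|d|^2+|d||u-v|\big).\tag{7}$$
Gronwall's inequality gives $|d|^2\le C(|x-y|^2+hI)$, and then
$$\xi_\theta-\bar\xi=\theta(1-\theta)\Big[\tfrac12I\,f_2(x_0)\omega+O\big(hI+|x-y|^2\big)\Big].$$
The first term raises $g$ by a fixed positive multiple of $\theta(1-\theta)I$. By semiconcavity, $g(\bar\xi,s)$ lies below the convex combination in (6) by at most $\Lambda\theta(1-\theta)|d|^2$. This proves (6) for small $h$.

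The last replacement displaces $\xi(s)$ by $(f_2(x_0)\omega+O(h))\int_t^s(1-|u|)$, which does not decrease $g$. ∎

**Proposition 1.** *There is $T_0>0$ such that $\mathcal S$ is regular whenever $T\le T_0$. If $\mathcal S$ is regular, then $\mathcal U_s^*$ is lower hemicontinuous, with nonempty compact convex values.*

*Proof.* If $V_s(x_0,t_0)=0$, then $x_0$ is within $CT$ of some $\bar x\in\Sigma$. Adjoin a constant state $\lambda$ near $1$ and consider $\dot x=\lambda f(x,u)$. The safety value of this system at time $t_0$ is $V_s(x,T-\lambda(T-t_0))$.

Apply Lemma 1 to it with $g=l$, $\omega=(f_2^\top\nabla l/\rho)(\bar x)$ and maximizing controls $u,v$. The constants are uniform in $\bar x$. For small $T$, minimizing (6) over $s$ shows that $V_s$ is semiconcave near $(x_0,t_0)$. Under any control, moving the initial state in the direction $f_2(x_0)\omega$ raises every $l(\xi(s))$ at rate at least $\rho_0/2$. It therefore raises $V_s$ at that rate, which proves regularity.

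Now let $\mathcal S$ be regular. At zeros of $V_s$ we have $\mathcal U_s^*=\{u\in\mathcal U:F\ge0\}$, where $F(x,t,u)$ is the minimum of $q_0+q\cdot f(x,u)$ over the supergradients of $V_s$. The function $F$ is concave in $u$ and lower semicontinuous in $(x,t)$. It increases at a locally uniform rate as $u$ moves along $\omega$. The set $\mathcal U_s^*$ is nonempty, because it contains each limit point of the averages of a safe control over $[t,t+\varepsilon]$.

Let $u\in\mathcal U_s^*(x,t)$, and let $(x_k,t_k)\to(x,t)$ be zeros of $V_s$; other sequences are trivial. Let $v_k\in\mathcal U_s^*(x_k,t_k)$ be nearest to $u$. Suppose $|v_k-u|$ stays away from zero along a subsequence. For large $k$, the point
$$\tfrac12(u+v_k)+\tfrac18|u-v_k|^2\omega\in\mathcal U$$
then has $F(x_k,t_k,\cdot)>0$ and is within $\frac34|v_k-u|$ of $u$. This contradicts the choice of $v_k$, so $v_k\to u$. ∎

**Theorem 1.** *Let $\mathcal S$ be regular. For every cost, $V$ is continuous at each point of $\mathcal S^+$, and every solution of (3) equals $V$ there. If $V$ is continuous on $\mathcal S$, it is the unique solution.*

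*Proof.* We first approximate a safe control $u$ from $(x,t)\in\mathcal S^+$ by strictly safe controls in $L^2$. Let $\xi$ be its trajectory and fix $T'<T$. By compactness there is $h\in(0,T-T')$ such that each interval $[\tau,\tau+h]$, $t\le\tau\le T'$, is of one of two kinds. Either $V_s>0$ along $\xi$ on it, or Lemma 1 applies on it with $g=V_s$ to trajectories starting near $\xi(\tau)$.

By induction on $\tau=t,t+h,\dots$, we build controls $u^\theta$ on $[t,\tau]$. They are polynomial in $\theta$ with bounded coefficients, and $u^0=u$. Their trajectories from $x$ satisfy $V_s\ge c_\tau\theta$ for small $\theta\geq 0$, with $c_\tau>0$. The induction starts because $V_s(x,t)>0$. On an interval of the first kind, extend by $u$.

On an interval of the second kind, write the state at time $\tau$ as $\xi(\tau)+\theta z+O(\theta^2)$. For small fixed $\varepsilon>0$, the point $y=\xi(\tau)+\varepsilon z$ satisfies
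$$\mu:=V_s(y,\tau)-C|y-\xi(\tau)|^2>0,$$
with $C$ as in (6). Let $v$ attain $V_s(y,\tau)$. Use $u^{\varepsilon\theta}$ before $\tau$ and (5) after it. The state at $\tau$ is within $O(\theta^2)$ of $(1-\theta)\xi(\tau)+\theta y$, so (6) gives $V_s\ge\mu\theta-O(\theta^2)$ on the new interval.

Once $\tau\ge T'$, finish with any strictly safe control. Letting $\theta\to0$ and $T'\to T$ proves the approximation.

A strictly safe control stays safe from nearby initial data. Hence $V$ is upper semicontinuous, and so continuous, on $\mathcal S^+$. By (4), every solution equals $V$ there. Regularity makes $\mathcal S^+$ dense in $\mathcal S\cap\{t<T\}$, which gives uniqueness.

Finally, a continuous $V$ solves (3) by dynamic programming, much as in [1]. At a maximum of $V-\psi$, take $u_0\in\mathcal U_s^*$. Michael's theorem gives a continuous selection of $\mathcal U_s^*$ through $u_0$. By regularity the resulting field $(f,1)$ is tangent to $\mathcal S$. Nagumo's theorem [8] gives a $C^1$ trajectory in $\mathcal S$ with initial control $u_0$, and $V+\int r$ is nondecreasing along it. This yields the first inequality.

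At a minimum, use an optimal control, along which $V+\int r$ is constant. Its initial averages have a limit point in $\mathcal U_s^*$, and Jensen's inequality yields the second inequality. ∎

### B. Classifying the Constraint Boundary

Near $\Sigma$, the feedback $\kappa=f_2^\top\nabla l/\rho$ maximizes $\dot l$. Let $X(x)=f(x,\kappa(x))$, and let $l_j=X^jl$ be the Lie derivatives of $l=l_0$ along $X$. Define
$$\beta=(\mathrm{Id}-\kappa\kappa^\top)f_2^\top\nabla l_1,\qquad \Delta=l_3+\frac{|\beta|^2}{4\rho}.$$
The vector $\beta$ measures how much sideways steering improves $l_1$.

**Definition 2.** A point of $\Sigma$ is

- an *entry point* if the first nonzero number among $l_1,l_2,l_3$ exists and is positive;
- an *exit point* if $l_1<0$, or $l_1=0>l_2$, or $l_1=l_2=0>\Delta$;
- a *node* if $l_1=l_2=0$ and $l_3<0<\Delta$;
- *borderline* if $l_1=l_2=0$ and $l_3\Delta=0$.

Since $l_3\le\Delta$, exactly one case holds.

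In local arguments, trajectories start near a base point of $\Sigma$ and are parametrized by elapsed time $s\in[0,h]$, with $h$ small. We use coordinates in which $l$ is a coordinate function. This changes neither the control-affine form nor Definition 2. Constants do not depend on the controls or on the small parameters.

Put $w=u-\kappa(\xi)$ and $p=-\rho\,\kappa\cdot w$. Since $|u|\le1$, we have $p\ge\rho|w|^2/2$. Along any trajectory,
$$\dot l=l_1-p,\qquad \dot l_1=l_2+\beta\cdot w+O(p),\qquad \dot l_2=l_3+O(|w|).\tag{8}$$

**Lemma 2.** *Let $j\in\{1,2,3\}$ and $\varepsilon\ge0$. If $\xi$ is feasible and $l_i(\xi(0))=O(\varepsilon^{j-i})$ for $0\le i<j$, then*
$$l(\xi(s))+\int_0^sp\le C(\varepsilon+s)^j,\qquad \int_0^s|w|\le C(\varepsilon+s)^{(j+1)/2}.$$

*Proof.* Let $P=\int_0^sp$, so that $\int_0^s|w|\le C\sqrt{sP}$. By (8), $|l_1|\le C(\varepsilon+s)^{j-1}+C\sqrt{sP}$. Integrating the first equation gives
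$$l+P\le C(\varepsilon+s)^j+Cs\sqrt{sP}.$$
The last term is at most $P/2+Cs^3$, and both bounds follow. ∎

**Lemma 3.** *No feasible trajectory of positive duration starts at an exit point.*

*Proof.* Suppose $\xi$ is one. The case $l_1<0$ is immediate. If $l_1=0>l_2$, Lemma 2 with $j=2$ gives $l_1(\xi(s))=l_2s+O(s^{3/2})<0$, so $l$ becomes negative.

In the last case, use $j=3$ and put $z=\int_0^sw=O(s^2)$. With $l_3$ and $\beta$ evaluated at the initial point, (8) gives
$$\dot l\le\tfrac12l_3s^2+\beta\cdot z-\tfrac12\rho(\xi)|w|^2+O(s^3).$$
Multiply by $s^{-3}$ and integrate over $[\sigma,h]$. Since $0\le l\le Cs^3$, integration by parts bounds the left side below by $-C$. It also gives $\int s^{-3}\beta\cdot z=\frac12\int s^{-2}\beta\cdot w+O(1)$. Using
$$s\,\beta\cdot w-\rho(\xi)|w|^2\le\frac{s^2|\beta|^2}{4\rho(\xi)},$$
we obtain $-C\le\frac12\Delta\log(h/\sigma)+C$. This fails as $\sigma\to0$. ∎

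When $l_1=l_2=0$ at the initial point, the maximizing $w$ above suggests the feedback
$$u=\frac{s\beta}{2\rho}+\sqrt{1-\frac{s^2|\beta|^2}{4\rho^2}}\;\kappa .\tag{9}$$
Along its trajectory $\hat\xi$, we have $p=s^2|\beta|^2/(8\rho)+O(s^3)$. By (8), $l_1=\frac12\big(l_3+|\beta|^2/(2\rho)\big)s^2+O(s^3)$. Therefore
$$l(\hat\xi(s))=\tfrac16\Delta s^3+O(s^4).\tag{10}$$
At a node, then, the greedy feedback $\kappa$ violates the constraint at once, while (9) moves into $\{l>0\}$.

### C. A Node Forces a Jump

**Theorem 2.** *Let $x_0$ be a node, let $T>0$ be arbitrary, and take $r=0$, $\phi=-l$. For all small $h>0$ and $t=T-h$, there are points $y_\varepsilon\to x_0$ with $(y_\varepsilon,t)\in\mathcal S$ such that*
$$V(y_\varepsilon,t)=0,\qquad V(x_0,t)\le-\tfrac16\Delta(x_0)h^3+O(h^4)<0 .$$
*Equation (3) has no continuous solution for this cost. Nodes require $n\ge3$, and they persist under $C^3$-small changes of $f_1,f_2,l$.*

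*Proof.* Choose $h$ so small that (10) is positive on $(0,2h]$. This gives the bound on $V(x_0,t)$. For $0<\varepsilon\le h$, it also gives $V_s(a_\varepsilon,t)>0$, where $a_\varepsilon=\hat\xi(\varepsilon)$.

*Step 1: choosing $y_\varepsilon$.* Follow $X$ from $x_0$ for time $\varepsilon$, and then set the coordinate $l$ to zero. The second operation moves the point by $O(\varepsilon^3)$. The resulting point $b_\varepsilon\in\Sigma$ has $l_1=\frac12l_3\varepsilon^2+O(\varepsilon^3)<0$, so $V_s(b_\varepsilon,t)<0$.

The open segment from $a_\varepsilon$ to $b_\varepsilon$ therefore contains a point $y_\varepsilon$ with $V_s(y_\varepsilon,t)=0$. The segment has length $O(\varepsilon^2)$, so at $y_\varepsilon$
$$0<l\le C\varepsilon^3,\qquad |l_1|\le C\varepsilon^2,\qquad l_2=l_3(x_0)\varepsilon+O(\varepsilon^2).$$

*Step 2: contacts with $\Sigma$.* Let $u$ be any safe control from $(y_\varepsilon,t)$, with trajectory $\eta$. Lemma 2 with $j=3$ and (8) give, for small $h$,
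$$l_2(\eta(s))=l_3(x_0)(\varepsilon+s)+O\big((\varepsilon+s)^2\big)<0 .$$
By Lemma 3, $l_1(\eta(s))>0$ whenever $\eta(s)\in\Sigma$ and $s<h$.

*Step 3: $\eta$ ends on $\Sigma$.* Suppose $l(\eta(h))>0$. The contact times then form a compact set $A\subset(0,h)$, near which $l_1(\eta)\ge c_\eta>0$.

We make a standard inward variation. For fixed $N$ and small $\theta>0$, the control $u-\theta e^{Ns}w$ is a convex combination of $u$ and $\kappa(\eta)$. The first variation $z$ of its trajectory satisfies
$$|z|\le Ce^{Ns}/N,\qquad \frac{d}{ds}(\nabla l\cdot z)=e^{Ns}p+O(|z|).$$
Let $s\in A$ and let $N$ be large. Since $l(\eta(s))=0\le l(\eta(s-1/N))$, the first equation of (8) gives $\int_{s-1/N}^sp\ge c_\eta/N$. As $p\ge0$ everywhere,
$$\nabla l\cdot z(s)\ge e^{Ns}\Big(\frac{c_\eta}{eN}-\frac C{N^2}\Big)>0\quad\text{on }A .$$
The varied control is thus strictly safe for small $\theta$, contradicting $V_s(y_\varepsilon,t)=0$. Every safe trajectory from $(y_\varepsilon,t)$ ends on $\Sigma$, so $V(y_\varepsilon,t)=0$.

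*Step 4: the remaining claims.* By (4), a solution would satisfy
$$Z(y_\varepsilon,t)\ge0,\qquad Z(a_\varepsilon,t)\le-l(\hat\xi(\varepsilon+h)).$$
Both points tend to $x_0$, so $Z$ cannot be continuous.

At a node, evaluate $dl,dl_1,dl_2$ on the vectors $f_2\kappa$, $f_2\beta$, $X$. The resulting matrix is triangular, with nonzero diagonal entries $\rho,|\beta|^2,l_3$. The three differentials are independent, so $n\ge3$. By the implicit function theorem their common zero persists, and so do the strict inequalities. ∎

**Note 2.** For regular $\mathcal S$, the jump cannot be removed by redefining $V$ where $V_s=0$. By lower semicontinuity, points of $\mathcal S^+$ close to $(y_\varepsilon,t)$ have values close to zero. The points $(a_\varepsilon,t)\in\mathcal S^+$ have values bounded away from zero.

### D. Continuity in the Absence of Nodes

**Definition 3.** A point $x\in\Sigma$ is *trackable* if the following holds for all small $h$. Let $\xi$ start at $x$ with control $u$ and satisfy $l(\xi)>0$ on $(0,h]$. Let $\eta_k$ be feasible on $[0,h]$, with $\eta_k(0)\to x$. Then, along a subsequence, there are feasible trajectories from $\eta_k(0)$ whose controls converge to $u$ in $L^2(0,h)$.

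In the next two proofs we pass to a subsequence along which $\eta_k$ converges uniformly to a feasible trajectory $\eta$ from $x$.

**Lemma 4.** *Every entry point is trackable.*

*Proof.* Let $l_j(x)>0$ be the first nonzero Lie derivative.

*Step 1: leaving the boundary.* There are arbitrarily small $\sigma>0$ at which $l_1,\dots,l_j$ are all positive along $\eta$. For $l_j$ this follows from continuity. If $j=3$, Lemma 2 gives $l_2(\eta(s))=l_3s+O(s^2)>0$ for all small $s>0$. If $l_1\le0$ on an initial interval, (8) forces $l=l_1=p=0$ there. Then $\eta$ is an integral curve of $X$ inside $\Sigma$, contradicting $l_j(x)>0$.

Fix such a $\sigma$. Take $k$ so large that the same signs hold at $\eta_k(\sigma)$ and $|\eta_k(0)-x|\le\sigma^3$. Let $\zeta$, with control $v$, follow $\eta_k$ until time $\sigma$ and $X$ afterwards. By Taylor's formula $\zeta$ is feasible, and
$$l(\zeta(s))\ge cs^j\quad\text{on }[2\sigma,h].\tag{11}$$

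*Step 2: changing slowly from $v$ to $u$.* Put $d=\xi-\zeta$. Both trajectories solve $\dot x=X+f_2w$, each with its own $w$. Lemma 2 and Gronwall's inequality therefore give, for $s\ge\sigma$,
$$|d|\le Cs^{(j+1)/2},\qquad |l(\xi)-l(\zeta)|\le Cs^j,\qquad \int_0^s|u-v|^2\le Cs^j .$$

Let $0<\delta\le\frac12$ and $\theta(s)=(2\sigma/s)^\delta$. Let $\tilde\eta$ follow $\zeta$ until time $2\sigma$ and use the control $(1-\theta)u+\theta v$ afterwards. The error $E=\tilde\eta-(1-\theta)\xi-\theta\zeta$ vanishes at $2\sigma$. By (7),
$$\dot E=-\frac{\delta\theta}{s}\,d+O\big(|E|+\theta|d|^2+\theta|d||u-v|\big).$$
For $a\ge1$, the function $\theta(s)s^a$ is increasing, and $\int_{2\sigma}^s\theta(\tau)\tau^{a-1}d\tau\le2\theta(s)s^a$. The inequalities of Gronwall and Cauchy-Schwarz now give
$$|E|\le C\theta\big(\delta s^{(j+1)/2}+s^{j+1}\big).$$

Next integrate the $l$-component of the same equation, in which $d$ contributes only $O(s^j)$. Since $(j+3)/2\ge j$, this component of $E$ is at most $C\theta(\delta+s)s^j$ in absolute value. By (11),
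$$l(\tilde\eta(s))\ge\theta s^j(c-C\delta-Ch)>0$$
once $\delta$ and $h$ are small, independently of $\sigma$ and $k$. As $\sigma\to0$, we have $\theta\to0$ pointwise, so the controls converge to $u$. ∎

**Lemma 5.** *If $n=2$, every $x\in\Sigma$ with $l_1(x)=0$ is trackable.*

*Proof.* *Case 1: $X(x)\ne0$.* Let $H(y,q)=q\cdot f_1(y)+|f_2(y)^\top q|$. At $(x,\nabla l(x))$ we have $H=0$ and $\partial_qH=X(x)\neq0$. Hence there is a smooth field $q(y)$ with $q(x)=\nabla l(x)$ and $H(y,q(y))=0$.

In the plane, $q$ has a positive integrating factor. We obtain a function $g$, with $dg=dl$ at $x$, that is nonincreasing along all nearby trajectories. It is constant along the admissible field $Y=\partial_qH(y,q(y))$, and $Y(x)=X(x)$. Choose coordinates $(a,g)$ centered at $x$ with $Ya=1$. Then $\partial l/\partial g>0$. By Lemma 2 with $j=2$, we have $a=s+o(s)$ along both $\xi$ and $\eta$.

Fix a small $\sigma$. For large $k$, the trajectory $\eta_k$ passes through all values of $a$ from its initial one to $a(\xi(\sigma))$, with $g\le g(\eta_k(0))$. So the $Y$-trajectory from $\eta_k(0)$ is feasible until it reaches $a(\xi(\sigma))$. From there, use the control $u(\sigma+\cdot)$, extended slightly past $h$ if necessary.

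As $k\to\infty$, the switching point tends to $(a(\xi(\sigma)),0)$, whose $g$-coordinate is at least that of $\xi(\sigma)$. For small $h$, raising the initial $g$ raises $l$ at all later times under a fixed control. The limiting continuation therefore has $l\ge l(\xi)>0$, and the continuation is feasible for large $k$. Now let $\sigma\to0$.

*Case 2: $X(x)=0$ and $\beta(x)=0$.* We show that no $\xi$ as in Definition 3 exists. Put $d=\xi-x$ and $P=\int_0^sp$.

If $f_2(x)$ has rank two, then $\nabla l_1(x)$ is parallel to $\nabla l(x)$. So $l_1\le C(l+|d|^2)$, while $|d|^2\le CP$ by Gronwall's inequality. If the rank is one, then $|f_2(\xi)w|\le C(p+|d|)$, so $l_1\le C|d|\le CP$. In both cases $\frac d{ds}(l+P)=l_1\le C(l+P)$, and hence $l\equiv0$.

*Case 3: $X(x)=0$ and $\beta(x)\ne0$.* Here $l_2=l_3=0<\Delta$ at $x$, and $(l,l_1)$ are local coordinates. Start (9) from the point with coordinates $(a,b)$. By (10) and smooth dependence, $l$ along the trajectory is at least
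$$cs^3+a+bs-Cs^2(|a|+|b|).$$
If $a\ge0$ is small and $b\ge-a^{3/4}$, this is at least $cs^3/2$, because $2a^{3/4}s\le cs^3/2+Ca^{9/8}$.

Each $\eta_k$ reaches such a point at a time tending to zero. Otherwise $\dot l\le l_1<-l^{3/4}$ would make it infeasible just after time $4\,l(\eta_k(0))^{1/4}$. Switch to (9) at that point. For any fixed $\sigma$ and all large $k$, we obtain (11) with $j=3$, and Step 2 of Lemma 4 applies. ∎

**Theorem 3.** *Let $\mathcal S$ be regular. Assume that $\Sigma$ has neither nodes nor borderline points, or that $n=2$. Then, for every cost, $V$ is continuous on $\mathcal S$ and is the unique solution of (3).*

*Proof.* By Theorem 1, it suffices to prove upper semicontinuity. This is clear at time $T$. Let $(x_k,t_k)\to(x,t)$ in $\mathcal S$ with $t<T$, and let $u$ be safe from $(x,t)$, with trajectory $\xi$. Extend all controls to $[0,T]$.

Let $\tau$ be the largest time such that, along a subsequence, some safe controls $v_k$ from $(x_k,t_k)$ converge to $u$ in $L^2(t,\tau)$. A largest time exists by a diagonal argument, since $\mathcal U$ is bounded. We show that $\tau=T$.

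Suppose $\tau<T$. We may assume that $v_k$ converges weakly to a safe control $v$, which equals $u$ before $\tau$. Let $z_k\to\xi(\tau)$ be the states reached by $v_k$ at the times $\max(\tau,t_k)$. In each case below we extend the convergence past $\tau$.

*Case 1: $V_s(\xi(\tau),\tau)>0$.* From $z_k$, use $u$ for a fixed short time and then any safe control.

*Case 2: $v=u$ and $|u|=1$ a.e. on some $[\tau,\tau+h]$.* Since $|v_k|\le1$, weak convergence on this interval is strong.

*Case 3: neither holds.* Apply Lemma 1 with $g=V_s$ at $(\xi(\tau),\tau)$. Both $v$ and $u+(1-|u|)\omega$ keep $V_s\ge0$ on a short interval $[\tau,\tau+h]$. One of them differs from $u$ on a set of positive measure in every initial subinterval. Combine it with $u$ as in (5). By (6), for $0<\theta<1$ the trajectory of $u_\theta$ satisfies $l\ge V_s>0$ on $(\tau,\tau+h]$.

There are feasible trajectories of duration $h$ from $z_k$ whose controls converge to $u_\theta$, along a subsequence. If $l(\xi(\tau))>0$, use $u_\theta$ itself. Otherwise $\xi(\tau)$ is not an exit point, by Lemma 3, so it is trackable by Lemma 4 or 5. The system is autonomous, so the vanishing shift of the initial time is harmless. For large $k$ these trajectories end in $\mathcal S^+$ and can be completed safely. Since $h$ does not depend on $\theta$, letting $\theta\to0$ extends the convergence to $\tau+h$.

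Thus $\tau=T$. Applying this to a subsequence that realizes $\limsup V(x_k,t_k)$ gives $\limsup V(x_k,t_k)\le J(x,t,u)$. Taking the infimum over $u$ completes the proof. ∎

Proposition 1 and Theorems 2 and 3 combine as follows.

**Corollary 1.** *Let $T\le T_0$ or, more generally, let $\mathcal S$ be regular. Then $\mathcal U_s^*$ is lower hemicontinuous. If $\Sigma$ has no borderline points, the following are equivalent:*

1. *$V$ is continuous on $\mathcal S$ for every cost.*
2. *$V$ is continuous on $\mathcal S$ for the single cost $r=0$, $\phi=-l$.*
3. *Equation (3) has a continuous solution for every cost.*
4. *$\Sigma$ has no node.*

## V. Case Study

Consider a unit-speed boat near a straight shore, in a current that changes with the clock $x_3$:
$$\dot x_1=u_1-a\tanh x_3,\qquad \dot x_2=u_2-1+\tanh x_1,\qquad \dot x_3=1,$$
with $l=\tanh x_2$ and $a\ne0$. On $\Sigma$ we have $\kappa=(0,1)$, $\rho=1$ and $l_1=\tanh x_1$. Where also $x_1=0$, we have $l_2=-a\tanh x_3$. The origin is thus the only point of $\Sigma$ with $l_1=l_2=0$. There $l_3=-a$, $\beta=(1,0)$ and $\Delta=\frac14-a$. On short horizons, Corollary 1 gives the following.

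| Parameter | Origin | $\mathcal U_s^*$ lower hemicontinuous | $V$ continuous for all costs |
|---|---|---|---|
| $a<0$ | entry point | yes | yes |
| $0<a<1/4$ | node | yes | **no** |
| $a>1/4$ | exit point | yes | yes |

This example also explains the name. To leading order, motion along the shore with $|u|=1$ obeys $(\dot x_1+ax_3)^2=2x_1$. Desingularizing this implicit equation gives a linear system with characteristic polynomial $\lambda^2-\lambda+a$. The three rows are the folded saddle, node and focus of [10], [11].

A second example shows that regularity cannot simply be dropped on long horizons. Let $\dot x=(2,0)+u$ in the plane, with the open unit disc as obstacle and $T=7/2$. Take $r=0$ and $\phi=-x_2$ on the region concerned. Put $\nu=(-\frac12,\frac{\sqrt3}2)$ and $x^*=(-2-\sqrt3,-1)$.

The control $(-\frac12,-\frac{\sqrt3}2)$ is strictly safe from $x^*$, so $(x^*,0)\in\mathcal S^+$. The control $\nu$ follows the tangent line $\nu\cdot x=1$ and gives $V(x^*,0)\le1-7\sqrt3/4<-2$.

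Now take $y$ near $x^*$ with $\nu\cdot y<1$. Along every trajectory, $\nu\cdot x$ is nonincreasing and $1\le\dot x_1\le3$. A safe trajectory from $y$ therefore crosses $x_1=-\frac12$ at a time in $[1,T]$, with $x_2\le-\sqrt3/2$. Hence $V(y,0)\ge\sqrt3/2-5/2>-1.64$, and $V$ jumps inside $\mathcal S^+$.

## VI. Conclusion

Lower hemicontinuity of the safe controls does not replace controllability. In the class considered here it is automatic on short horizons, while continuity of the value and solvability of the HJB equation depend on a separate third-order test at the constraint boundary. The test uses only $f$ and $l$, so it can be run before any reachability computation.

The results have three limitations. For $n\ge3$, we do not decide the case in which $\Sigma$ has borderline points but no node. On long horizons, the positive results assume regularity of the safe set, and we do not prove them from lower hemicontinuity alone. Finally, the proofs rely on the curvature of the control set and on a smooth constraint of relative degree one, so they do not cover box-shaped control sets, obstacles with corners, or higher-order constraints.
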